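\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\bg}{\bm\gamma}
\newcommand{\tp}{\xrightarrow{p}}
\begin{document}

\begin{center}
{\LARGE\bfseries Sharp Conditions for Variational Bayes Variable Selection
across Populations and Responses with Data-Driven Sharing and Reference Panels\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\citet{Yang2026} proved high-dimensional selection consistency for the global
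optimum of their mean-field method, MVP-VB, assuming a bounded number of
signals, a prespecified sharing structure and individual-level data. We remove
all three restrictions, weaken the signal condition, and obtain contraction
rates without logarithmic factors. The sharing structure may be any function of
the data, and the Gram matrix may come from a reference panel with any overlap
with the study sample. We then show that the new conditions are sharp. With $m$
Gaussian predictors, $n$ study individuals and a disjoint panel of size $N$, we
find the worst-case leading constant of the required prior penalty. Joint
analysis of correlated responses can fail once the number of signals exceeds the
order $\sqrt{N\log m}$. The unrestricted variational objective becomes unbounded
when $h^2+m/n+m/N$ crosses one, where $h^2$ is the largest heritability of a
combination of responses. In the isotropic case, the constant in the signal
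condition cannot be improved by any method.
\end{abstract}

\section{Introduction}

When several traits are measured in several populations, evidence about one
regression can help to select variables in another. In genetic studies, such an
analysis usually has three further features. The number of relevant predictors
is large. The pattern of sharing is chosen after looking at the data. The
correlations among predictors are taken from a reference panel, because the
study genotypes are not released. A useful selection theorem should allow all
three.

\citet{Yang2026} introduced MVP-VB, which combines hierarchical inclusion priors
with a mean-field approximation of the type studied by \citet{Ormerod2017}.
Their Theorems~2 and~3 give model-selection consistency and contraction for the
global variational optimum in high dimensions. These theorems require a bounded
support size, a fixed sharing option and individual-level data. The authors
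suggest that their data-driven option should behave similarly, and they leave
the theory for external reference matrices open.

Other guarantees for sparse variational regression concern one response and
individual-level data. \citet{Ray2022} obtain contraction rates and control of
the model size. \citet{Huang2026} obtain contraction and $F_1$ bounds for
approximate optimizers. \citet{Li2026} prove selection consistency for mixtures
of product distributions when the noise variance is known and the support size
is $o(\log m)$, and a Gaussian limit when the variational error vanishes.
\citet{Huang2016} prove selection consistency for a particular algorithm.
\citet{Tang2025} transfer selection consistency from a posterior on models to
its product approximation. Our first lemma adapts their comparison with a point
mass.

For summary data, \citet{Li2022} show that a disjoint panel multiplies the
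minimax squared estimation error by a factor of order $1+\rho(1+n/N)$, where
$\rho$ is the signal-to-noise ratio. Our inflation factor extends theirs.
\citet{Knight2023} study multi-task estimation with overlapping samples. False
positives caused by a panel are discussed by \citet{Benner2017} and
\citet{Frostig2022}, and \citet{Dun2024} show that a mismatched panel can make a
nominal posterior improper. These works do not determine when a variational
posterior selects the true model.

In this paper, we prove selection and contraction theorems that contain the two
high-dimensional theorems of \citet{Yang2026} and allow all three features
above. With individual-level data, they cover $s=o\{n/\log(mn)\}$ signals with
squared size of order $\log(mn)/n$, and give the $\ell_2$ rate $\sqrt{s/n}$. We
then prove converse results for the conditions on the penalty, the sparsity, the
dimension and the signal strength.

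\section{Model and Variational Inference}

\subsection{Model and prior specifications}

There are $K$ populations, $m$ predictors and $q$ responses. Put $p=mq$. The
working model of \citet{Yang2026} is $Y_k=X_k\Theta_k+\mathcal E_k$, where
$\Theta_k=Z_k\odot B_k$, $Z_k\in\{0,1\}^{m\times q}$, and the $n_k$ rows of
$\mathcal E_k$ are independent $\mathcal N(0,\Sigma_k)$. Independently across
populations and of the indicators,
\[
\vc(B_k)\mid\Sigma_k\sim\mathcal N(0,\Sigma_k\otimes\sigma_B^2I_m),\qquad
\Sigma_k\sim\mathcal{IW}_q(\nu,\Psi),
\]
with fixed $\nu>q-1$ and $\Psi\succ0$.

A \emph{sharing structure} makes some of the $Kp$ indicators independent
Bernoulli$(\pi)$ variables and divides the others into groups of size at most
$Kq$. Each group has its own $\operatorname{Beta}(a,b)$ inclusion probability.
Option~1 of \citet{Yang2026} has no groups, Option~2 groups across populations,
and Option~3 groups across populations and responses. Their Option~4 builds the
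groups from marginal association statistics. We allow the sharing structure to
be \emph{any} function of the data.

\subsection{Summary statistics and reference panels}

In population $k$, individuals $(x_t,y_t)$ are independent and identically
distributed, with $y_t=B_{k,0}^\top x_t+\varepsilon_t$ and
$\varepsilon_t\sim\mathcal N(0,\Sigma_{k,0})$ independent of $x_t$. The study
sample $I_k$ and the panel $J_k$ are deterministic index sets of sizes $n_k$ and
$N_k$. The inputs are
\[
\hat B_k=\frac1{n_k}\sum_{t\in I_k}x_ty_t^\top,\qquad
L_k=\frac1{n_k}\sum_{t\in I_k}y_ty_t^\top,\qquad
D_k=\frac1{N_k}\sum_{t\in J_k}x_tx_t^\top .
\]
We measure the mismatch by $\tau_k=|I_k\triangle J_k|/N_k$. Individual-level
analysis is the case $\tau_k=0$, and a disjoint panel has $\tau_k=1+n_k/N_k$.
The summary-data likelihood is proportional to
\begin{equation}\label{eq:lik}
\prod_{k}(\det\Sigma_k)^{-n_k/2}\exp\Bigl[-\frac{n_k}2\tr\bigl\{\Sigma_k^{-1}
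(L_k-\hat B_k^\top\Theta_k-\Theta_k^\top\hat B_k+\Theta_k^\top D_k\Theta_k)\bigr\}\Bigr].
\end{equation}

\subsection{Variational inference}

The family $\mathcal Q$ consists of the distributions under which all the
matrices $B_k$ and $\Sigma_k$, all indicators and all group probabilities are
independent, and at most $d_k$ indicators in population $k$ have a positive
inclusion probability. The optimization chooses which indicators these are. The
value $d_k=p$ gives the original MVP-VB family. Theorem~\ref{thm:dim} explains
why a smaller $d_k$ is sometimes needed.

Let $\mathcal L(Q)$ be the evidence lower bound (ELBO) formed from
\eqref{eq:lik}, restricted to those $Q\in\mathcal Q$ for which its terms are
finite. When $\sup\mathcal L<\infty$, let $Q^*$ be any measurable choice whose
ELBO is within $o(1)$ of the supremum. We do not assume that the supremum is
attained.

\section{Theoretical Properties}

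The numbers $K$ and $q$ are fixed, $n=\min_kn_k\to\infty$ and $n_k\asymp n$.
Let $\gamma_{k,0}$ be the support of $B_{k,0}$ and $s_k=|\gamma_{k,0}|\ge1$. The
event $\{Z=Z_0\}$ means that all $K$ supports are correct. With
$G_k=\E(xx^\top)$, define
\[
H_k=B_{k,0}^\top G_kB_{k,0},\quad
\rho_k=\lambda_{\max}(\Sigma_{k,0}^{-1}H_k),\quad
h_k^2=\frac{\rho_k}{1+\rho_k},\quad
\ell=\log(p+\log n).
\]
Note that $\ell=\log m+O(1)$ whenever $m\ge\log n$. Gaussian covariates are
always taken to be centered.

\begin{assumption}\label{as}
The following hold for every $k$, with fixed positive constants.
\begin{enumerate}
\item[(C1)] \emph{Noise and signal.}
$c_\Sigma I\preceq\Sigma_{k,0}\preceq C_\Sigma I$ and $\rho_k=O(1)$.
\item[(C2)] \emph{Prior.} The parameter $a$ is fixed, $\sigma_B^2$ is bounded
away from zero, and $(1-\pi)/\pi\asymp b\asymp e^{\lambda}$ for a sequence
$\lambda\ge0$. The \emph{penalty} is
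$\Lambda=\lambda+\frac12\log(n\sigma_B^2)$.
\item[(C3)] \emph{Sparsity.} $s_k\Lambda=o(n)$ and $s_k\ell=o(n\wedge N_k)$.
If $\tau_k>0$, then also $s_k^2=o(N_k\ell)$.
\item[(C4)] \emph{Design.} $\max_iG_{k,ii}\le C_X$. Every $u\ne0$ with at most
$c_0n/\ell$ nonzero entries satisfies $u^\top G_ku\ge c_X\|u\|_2^2$ and
$\E\exp\{(u^\top x)^2/(K_X^2u^\top G_ku)\}\le2$.
\item[(C5)] \emph{Variational family.} $d_k\ge s_k$, and one of the following holds:
\begin{enumerate}
\item[(a)] $d_k\Lambda=o(n)$ and $d_k\ell=o(n\wedge N_k)$;
\item[(b)] $\tau_k=0$ and $\lambda\ge\log p-O(1)$;
\item[(c)] $x$ is Gaussian, $G_k\succeq c_XI$, the panel is disjoint, and
$\limsup(h_k^2+m/n_k+m/N_k)<1$.
\end{enumerate}
\end{enumerate}
\end{assumption}

Cases (b) and (c) allow $d_k=p$. Condition (C4) imposes no upper bound on the
sparse eigenvalues. Let $\zeta_k\ge1$ be a constant such that
\begin{equation}\label{eq:zeta}
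\E(x^\top UB_{k,0}^\top x)^2\le\zeta_k\tr(U^\top G_kUH_k)
\end{equation}
for all $U\in\mathbb R^{m\times q}$ with at most $c_0n/\ell$ nonzero rows and
$U^\top G_kB_{k,0}=0$. Such a constant exists under (C4); see \eqref{eq:psi}.
For Gaussian $x$ we take $\zeta_k=1$, because $U^\top x$ and $B_{k,0}^\top x$
are then independent. The \emph{inflation factor} is
\[
\kappa_k=1+\zeta_k\tau_k\rho_k .
\]

\subsection{Selection consistency and contraction}

Fix $\epsilon\in(0,1)$. Call population $k$ \emph{isotropic} if
$\Sigma_{k,0}=\sigma_k^2I$ and $\|G_k-I\|_2\to0$. Put $\phi_k=\sigma_k^{-2}$ in
that case, and $\phi_k=\epsilon c_X/(3C_\Sigma)$ otherwise.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as} holds and that, for every $k$,
\begin{align}
\Lambda&\ge(1+\epsilon)\kappa_k\ell,\label{eq:P}\\
\sqrt{\phi_kn_k}\min_{(i,r)\in\gamma_{k,0}}|B_{kir,0}|
&\ge(1+\epsilon)\bigl(\sqrt{2\Lambda}+\sqrt{2\kappa_k\log s_k}\bigr).\label{eq:S}
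\end{align}
Then, for every rule for choosing the sharing structure,
$\Pr(\sup\mathcal L<\infty)\to1$ and
\[
\E\,Q^*(Z=Z_0)\to1 .
\]
\end{theorem}

\begin{theorem}\label{thm:rate}
Under the conditions of Theorem~\ref{thm:main}, for every $k$ and every
$M_n\to\infty$,
\begin{align*}
\E\,Q^*\bigl\{\|\vc(\Theta_k-B_{k,0})\|_2>M_n\sqrt{\kappa_ks_k/n}\bigr\}&\to0,\\
\E\,Q^*\bigl\{\|\vc(\Theta_k-B_{k,0})\|_1>M_ns_k\sqrt{\kappa_k/n}\bigr\}&\to0 .
\end{align*}
\end{theorem}

These results contain Theorems~2 and~3 of \citet{Yang2026}. Their Assumption~2
has $\tau_k=0$, bounded $s_k$ and coefficients, $\lambda=\log p$ and
$n\sigma_B^2\asymp n\vee p^{2+3\delta_n}$. Here $\delta_n\to\infty$ and
$r_n:=\delta_n\log(\sqrt n\vee p)=o(n)$. Hence $\Lambda/\ell\to\infty$ and
eventually $\Lambda\le3r_n$. Their design condition implies (C4), so
Assumption~\ref{as} holds with (C5b). Their signal condition
$B_{kir,0}^2\ge M_Bs_kr_n/n$, with $M_B$ large, implies \eqref{eq:S}. Their
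rates correspond to $M_n=\sqrt{r_n}$.

For individual-level data one may instead take $\lambda=2\log p$ and
$\sigma_B^2=1$. The requirements are then $s_k\log(pn)=o(n)$ and
$B_{kir,0}^2\ge C\log(pn)/n$. The factor $s_k\delta_n$ disappears from the
signal condition, and Option~4 is covered.

\subsection{Sharpness of the conditions}

With $\Omega_{k,0}=\Sigma_{k,0}^{-1}$, define
\[
\underline\kappa_k=1+\tau_k\max_r
(\Omega_{k,0}H_k\Omega_{k,0})_{rr}/(\Omega_{k,0})_{rr}.
\]

\begin{theorem}\label{thm:fail}
In each of the following situations $\E\,Q^*(Z=Z_0)\to0$, for every sharing
rule and whether or not \eqref{eq:S} holds.
\begin{enumerate}
\item[(i)] \emph{Small penalty.} Assumption~\ref{as} holds. Some population has
$x\sim\mathcal N(0,I)$, $m\ge2s_k\vee\log n$, $d_k-s_k\to\infty$ and
$\Lambda\le(1-\epsilon)\underline\kappa_k\ell$.
\item[(ii)] \emph{Many signals.} We have $K=1$, $q=2$, $x\sim\mathcal N(0,I)$, a
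disjoint panel with $N=O(n)$, and a fixed nondiagonal $\Sigma_0$. Predictor~1 is
the only active predictor for response~1, with coefficient $1$, and is inactive
for response~2. Assumption~\ref{as} holds with (C5a), except that
$s^2/(N\ell)\to\infty$. Finally, $\Lambda=O(\kappa\ell)$.
\end{enumerate}
\end{theorem}

We always have $\underline\kappa_k\asymp\kappa_k$. For Gaussian covariates the
two are equal if $q=1$, if $\tau_k=0$, if $H_k$ is proportional to
$\Sigma_{k,0}$, or if both matrices are diagonal. Thus no smaller function of
$(\tau_k,\rho_k)$ can replace $1+\tau_k\rho_k$ in \eqref{eq:P}. As an example,
take the prior of \citet{Yang2026} with $q=1$, $m\ge\sqrt n$, $\rho\asymp1$,
standard Gaussian covariates and a disjoint panel. Then
$\Lambda\sim\frac32\delta_n\ell$. Subject to the other conditions, selection is
consistent above the panel size $N\sim2\rho n/(3\delta_n)$ and inconsistent
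below it.

Part (ii) shows that the last condition in (C3) cannot be removed. The failure
comes from the joint analysis of responses. Panel error in the many fitted
coefficients of response~2 creates an apparent effect of order $s/N$ at the
predictor that acts on response~1.

For external summaries, \citet{Yang2026} require the matrix
$\mathcal M_k=\bigl(\begin{smallmatrix}D_k&\hat B_k\\
\hat B_k^\top&L_k\end{smallmatrix}\bigr)$ to be positive semidefinite. The next
result determines when this holds.

\begin{theorem}\label{thm:dim}
Suppose that population $k$ satisfies (C1)--(C3) and has Gaussian covariates
with $G_k\succeq c_XI$, a disjoint panel, $\liminf h_k^2>0$ and $d_k=p$. Then,
with probability tending to one:
\begin{enumerate}
\item[(i)] if $\limsup(h_k^2+m/n_k+m/N_k)<1$, then $\mathcal M_k\succ0$;
\item[(ii)] if $\liminf(h_k^2+m/n_k+m/N_k)>1$, then $\mathcal M_k$ has a negative
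eigenvalue and $\sup\mathcal L=\infty$.
\end{enumerate}
\end{theorem}

Thus (C5c) gives the exact range for the original family. Below the boundary
Theorem~\ref{thm:main} applies, and above it there is no variational optimum.
The failure can occur with a well-conditioned $D_k$ and an arbitrarily large
panel.

\begin{theorem}\label{thm:lb}
Let $K=1$, let the panel be disjoint, and fix $\sigma,\rho>0$. Put
$\kappa=1+\rho(1+n/N)$. Suppose that $m\to\infty$, $2\le s\le m/2$ and
$s\log m=o(n\wedge N)$. There is a finite family of isotropic Gaussian models,
with $\Sigma_0=\sigma^2I$ and signal-to-noise ratio $\rho+o(1)$, each having $s$
nonzero coefficients of size at least
\[
\theta=(1-\epsilon)\sigma\sqrt{\kappa/n}\,\bigl(\sqrt{2\log m}+\sqrt{2\log s}\bigr),
\]
on which every estimator based on $\hat B$, $L$ and the panel recovers the
support with average probability tending to zero.
\end{theorem}

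If $m\ge\sqrt n$, condition (C2) permits $\Lambda=(1+\epsilon)\kappa\ell$. Then
\eqref{eq:S} matches Theorem~\ref{thm:lb} as $\epsilon\downarrow0$. The
expression $\sqrt{2\log m}+\sqrt{2\log s}$ is the known threshold for the
Gaussian sequence model \citep{Butucea2018}. All proofs are in the
Supplementary Material below.

\section{Discussion}

Choosing the sharing structure from the data has no first-order cost for
MVP-VB. A reference panel does have a cost: it raises the required penalty,
limits the number of signals, and can make the objective unbounded.

Several questions remain. Like the high-dimensional results of
\citet{Yang2026}, ours concern the global optimum, and we do not show that
coordinate ascent reaches it. The signal constant is sharp only in the isotropic
case. When $\underline\kappa_k<\kappa_k$, a bounded factor separates our
necessary and sufficient penalties. Condition \eqref{eq:P} requires an upper
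bound on $\rho_k$. We have also not treated empirically standardized summaries,
or panels drawn from a different population.

\appendix
\section*{Supplementary Material}

We write ``whp'' for ``with probability tending to one''. Constants $c,C$ may
change from line to line. When treating one population we drop $k$, write $n$
for $n_k$, and put $g=n\sigma_B^2$ and $b_0=\vc B_0$. Thus
$\Lambda=\lambda+\frac12\log g+O(1)$. Since probabilities are bounded, it
suffices to prove the assertions about $Q^*$ in probability.

\section{Reduction to weights on models}

Define
\[
S(\Theta)=\Psi/n+L-\hat B^\top\Theta-\Theta^\top\hat B+\Theta^\top D\Theta .
\]
For a support $\gamma$ with indicator matrix $Z_\gamma$, and for
$\Omega\succ0$, let
\[
F(\gamma,\Omega)=\frac{n+\nu}2\log\det\Omega+
\log\int e^{-\frac n2\tr\{\Omega S(Z_\gamma\odot B)\}}\,
\mathcal N(dB;0,\Omega^{-1}\otimes\sigma_B^2I).
\]
Let $P_{\gamma,\Omega}$ be the Gaussian law obtained by normalizing the
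integrand, and put $F(\gamma)=\sup_\Omega F(\gamma,\Omega)$. For
$\bg=(\gamma_1,\dots,\gamma_K)$ with $|\gamma_k|\le d_k$, set
$w(\bg)=\Pi(\bg)\exp\sum_kF_k(\gamma_k)$, where $\Pi$ is the marginal prior of
the indicators.

\begin{lemma}\label{lem:red}
Suppose that whp, for every $k$, $\lambda_{\min}\{S_k(\Theta)\}$ has a positive
infimum over matrices with at most $d_k$ nonzero entries. Then
$\sup\mathcal L<\infty$ whp, and the following hold.
\begin{enumerate}
\item[(a)] If $\sum_{\bg}w(\bg)/w(\bg_0)\tp1$, then $Q^*(Z=Z_0)\tp1$. Moreover,
for some random $\Omega_k$,
\[
F_k(\gamma_{k,0})-F_k(\gamma_{k,0},\Omega_k)
+\KL(Q^*_{B_k}\|P_{\gamma_{k,0},\Omega_k})\tp0 .
\]
\item[(b)] If $W=\max_{\bg}\log\{w(\bg)/w(\bg_0)\}$ satisfies
$W/\ell\tp\infty$, then $Q^*(Z=Z_0)\tp0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis makes all weights finite. For one population put
$\mathsf T=\E_Q\{nS(Z\odot B)+B^\top B/\sigma_B^2\}\succ0$. Up to additive
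constants, maximizing the terms that involve $\Sigma$ over $Q_\Sigma$ gives
$-\frac{n+m+\nu}2\log\det\mathsf T$, or equivalently
\begin{equation}\label{eq:prof}
\max_{\Omega\succ0}\Bigl\{\frac{n+m+\nu}2\log\det\Omega-\frac12\tr(\Omega\mathsf T)\Bigr\}.
\end{equation}
Adding the entropy of $Q_B$ turns this into
$\max_\Omega\E_Q\{F(\gamma,\Omega)-\KL(Q_B\|P_{\gamma,\Omega})\}$ plus a
constant.

The rest of the ELBO is minus the divergence from the prior of the law of the
indicators and group probabilities. It is at most $\E_Q\log\Pi+\Ent(Q_Z)$.
Equality holds if $Q_Z$ is a point mass and the group probabilities have their
conditional prior, which is a product of Beta laws. After subtracting one common
constant from $\mathcal L$, we therefore have $\sup\mathcal L\ge\max\log w$.
Also, for each $Q$ there are matrices $\Omega_k$ with
\begin{equation}\label{eq:ub}
\mathcal L(Q)\le\E_Q\log w+\Ent(Q_Z)-\mathcal R,
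\end{equation}
where
$\mathcal R=\sum_k\E_Q\{F_k(\gamma_k)-F_k(\gamma_k,\Omega_k)
+\KL(Q_{B_k}\|P_{\gamma_k,\Omega_k})\}$ has a nonnegative integrand.

Let $\bar w=w/\sum w$. The first two terms on the right of \eqref{eq:ub} equal
$\log\sum w-\KL(Q_Z\|\bar w)$. This proves finiteness and gives
\[
\KL(Q^*_Z\|\bar w)+\mathcal R\le\log\Bigl\{\sum w/w(\bg_0)\Bigr\}+o(1).
\]
Part (a) follows by Pinsker's inequality.

For (b), let $\eta=Q^*(Z=Z_0)$. By independence, the expected number of wrong
indicators is at most $\log(1/\eta)$. Compare $Q_Z^*$ with the law proportional
to $(Kp)^{-\#\{\text{wrong indicators}\}}$, whose normalizing constant is at
most $e$. This gives $\Ent(Q_Z^*)\le\log(Kp)\log(1/\eta)+1$. Since
$\E_{Q^*}\log\{w/w(\bg_0)\}\le(1-\eta)W$, we obtain from \eqref{eq:ub} that
$\eta W\le\log(Kp)\log(1/\eta)+2$. Hence $\eta\tp0$.
\end{proof}

The conditional prior odds of an indicator are $\pi/(1-\pi)$ or
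$(a+u)/(b+j-1-u)$, where $0\le u<j\le Kq$. Both are of order $e^{-\lambda}$;
\citet{Yang2026} make the corresponding observation for Option~4. Changing one
indicator at a time gives
\begin{equation}\label{eq:prior}
\Bigl|\log\frac{\Pi(\bg)}{\Pi(\bg_0)}+\lambda\sum_k(|\gamma_k|-s_k)\Bigr|
\le C_1\sum_k|\gamma_k\triangle\gamma_{k,0}|,
\end{equation}
with one constant $C_1$ for all sharing structures. The sharing structure enters
the remaining proofs only through \eqref{eq:prior}.

\section{Expansion of the weights}

Fix a population and put $\bar n=n\wedge N$. Under (C5a) let $d=d_k$. Otherwise
let $d=\lfloor\omega_n\min(\bar n/\ell,n/\Lambda)\rfloor$, where $\omega_n\to0$
so slowly that $\omega_n\ge1/\ell$ and $d/s\to\infty$. Since
$n/\bar n\le1+\tau\le3n/\bar n$, in all cases
\begin{equation}\label{eq:d}
s\le d,\qquad d\Lambda=o(n),\qquad d\ell=o(\bar n),\qquad\kappa\le Cn/\bar n .
\end{equation}
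Let $R_0$ be the set of nonzero rows of $B_0$. Call a set of rows \emph{small}
if it consists of $R_0$ and at most $d$ further rows. Call $u=\vc U$
\emph{sparse} if the nonzero rows of $U$ lie in a small set.

For $N$ independent isotropic sub-Gaussian vectors in $\mathbb R^j$ and
$j+y\le N$, the sample second-moment matrix is within $C\sqrt{(j+y)/N}$ of $I$
in spectral norm with probability at least $1-2e^{-y}$
\citep[Theorem~5.39 and Remark~5.40]{Vershynin2012}. By a union bound,
\begin{equation}\label{eq:gram}
\|G_{RR}^{-1/2}D_{RR}G_{RR}^{-1/2}-I\|_2=
\begin{cases}
o_p(1)&\text{uniformly over small }R,\\
O_p\{\sqrt{(s+\ell)/N}\}&\text{uniformly over }R=R_0\cup\{i\}.
\end{cases}
\end{equation}
If $\tau>0$, put $\bar G=G$. If $\tau=0$, put $\bar G=D$ and take expectations
conditionally on $X$, on an event of probability tending to one where the first
bound in \eqref{eq:gram} is a deterministic $o(1)$. Write
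\[
\bar A=\Omega_0\otimes\bar G,\qquad A=\Omega\otimes D,\qquad\|u\|^2=u^\top\bar Au .
\]
The diagonal of $\bar A$ is bounded, and
$\|u\|^2\ge\{1-o(1)\}(c_X/C_\Sigma)\|u\|_2^2$ for sparse $u$.

The score is $\Xi=\sqrt n(\hat B-DB_0)$. With $V=\sqrt n(\Theta-B_0)$,
\begin{equation}\label{eq:quad}
nS(\Theta)=nS(B_0)-\Xi^\top V-V^\top\Xi+V^\top DV .
\end{equation}

\begin{lemma}\label{lem:score}
We have $S(B_0)-\Sigma_0\tp0$. There is a decomposition $\Xi=\Xi^\circ+\Xi'$
such that $|u^\top\vc\Xi'|\le O_p(\sqrt\kappa)\|u\|$ uniformly in $u$, and such
that $\xi=\vc(\Xi^\circ\Omega_0)$ satisfies
\begin{equation}\label{eq:mgf}
\log\E e^{u^\top\xi}\le\{1+o(1)\}\kappa\|u\|^2/2
\end{equation}
uniformly over sparse $u$ with $\kappa\|u\|^2\le Cd\ell$, for each fixed $C$.
\end{lemma}

\begin{proof}
Put $c_t=1\{t\in I\}/n-1\{t\in J\}/N$. Then $\sum c_t=0$, $n\sum c_t^2=\tau$ and
$|c_t|\le1/\bar n$. We have
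\[
S(B_0)=\Psi/n+n^{-1}\sum_{t\in I}\varepsilon_t\varepsilon_t^\top
-\sum_tc_tB_0^\top x_tx_t^\top B_0 .
\]
The entries of the last sum have mean zero and variance $O(1/\bar n)$, which
proves the first claim. If $\tau=0$, take $\Xi'=0$. Then
$\xi\sim\mathcal N(0,\bar A)$ given $X$, and \eqref{eq:mgf} is exact.

Let $\tau>0$. Expand $x^\top UB_0^\top x$ in an eigenbasis of $H$, and bound the
sub-exponential norm of each product by the product of the sub-Gaussian norms.
This gives
\begin{equation}\label{eq:psi}
\|x^\top UB_0^\top x\|_{\psi_1}^2\le C\tr(U^\top GUH)
\end{equation}
whenever $U$ has at most $c_0n/\ell$ nonzero rows. For sparse $u=\vc U$, the
quantity $\tr(U^\top\Xi\Omega_0)$ is the sum of the independent variables
\[
w_t=n^{-1/2}1\{t\in I\}\,x_t^\top U\Omega_0\varepsilon_t
+\sqrt n\,c_t\,x_t^\top U\Omega_0B_0^\top x_t .
\]
They may be centered without changing the sum, because $\sum c_t=0$. Using
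$\Omega_0H\Omega_0\preceq\rho\Omega_0$, $\rho=O(1)$ and $n/\bar n\le1+\tau$, we
get
\begin{equation}\label{eq:bern}
\sum_t\|w_t\|_{\psi_1}^2\le C\kappa\|u\|^2,\qquad
\max_t\|w_t\|_{\psi_1}^2\le C\kappa\|u\|^2/\bar n .
\end{equation}
If $U^\top GB_0=0$, then \eqref{eq:zeta} gives
$\sum_t\E w_t^2\le\kappa\|u\|^2$, since the two terms of $w_t$ are uncorrelated.
A centered variable of small $\psi_1$ norm satisfies
$\log\E e^{w}\le\E w^2/2+C\|w\|_{\psi_1}^3$. By \eqref{eq:bern} and
$d\ell=o(\bar n)$, the bound in \eqref{eq:mgf} holds for $\sum_tw_t$ for such
$U$.

Let $\mathsf P=B_0H^+B_0^\top G$ be the $G$-orthogonal projection onto the
column space of $B_0$. Put $\Xi'=\mathsf P^\top\Xi$. The maps
$U\mapsto\mathsf PU$ and $U\mapsto(I-\mathsf P)U$ preserve sparsity and do not
increase $\|\cdot\|$. Applying the last paragraph to $(I-\mathsf P)U$ gives
\eqref{eq:mgf}. The matrices $\mathsf PU$ form a space of dimension at most
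$q^2$. Applying \eqref{eq:bern} to an orthonormal basis of this space gives the
bound on $\Xi'$.
\end{proof}

For a subspace $\cV$ of sparse vectors, let
$\chi_\cV=\sup\{u^\top\xi:u\in\cV,\ \|u\|\le1\}$. Fix $\eta>0$. Chernoff's bound
on a sufficiently fine net of the unit sphere of $\cV$ gives
\begin{equation}\label{eq:net}
\Pr\{\chi_\cV^2>2(1+\eta)\kappa y\}\le C_\eta^{\dim\cV}e^{-y},
\qquad0\le y\le Cd\ell .
\end{equation}
Together with \eqref{eq:gram} and the bound on $\Xi'$, this yields
\begin{equation}\label{eq:crude}
\|D_{R_0R_0}^{-1/2}\Xi_{R_0}\|_2^2=O_p(\kappa s),\qquad
\max_{R\text{ small}}\|D_{RR}^{-1/2}\Xi_R\|_2^2=O_p(\kappa d\ell)=o_p(n).
\end{equation}

Let $\cO=\{\Omega:\|\Omega-\Omega_0\|_2\le\epsilon_n\}$, where $\epsilon_n\to0$
is deterministic. For $\Omega\in\cO$, define $e,e^\circ$ supported on $\gamma_0$
and $z,z^\circ$ supported on its complement by
\[
Ae+z=\vc(\Xi\Omega),\qquad\bar Ae^\circ+z^\circ=\xi .
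\]
By \eqref{eq:quad}, $\hat\beta=\sqrt n\,b_0+e$ is $\sqrt n$ times the minimizer
of $\tr\{\Omega S(\Theta)\}$ over the true support, and $z$ is the score at that
fit.

\begin{lemma}\label{lem:fit}
Uniformly over $\Omega\in\cO$, we have $\|e\|=O_p(\sqrt{\kappa s})$ and
\begin{equation}\label{eq:sup}
\|e-e^\circ\|_\infty+\|z-z^\circ\|_\infty=o_p(\sqrt{\kappa\ell}).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $e^\top Ae=e^\top\vc(\Xi\Omega)$ and
\eqref{eq:crude}. Put $\tilde A=\Omega\otimes\bar G$, let $1_j$ be a coordinate
vector, and define
\[
u_j(\Omega)=
\begin{cases}
\tilde A_{\gamma_0\gamma_0}^{-1}1_j,&j\in\gamma_0,\\
1_j-\tilde A_{\gamma_0\gamma_0}^{-1}\tilde A_{\gamma_0j},&j\notin\gamma_0,
\end{cases}
\]
with subvectors padded by zeros. The equation for $(e,z)$ reads
$\tilde Ae+z=\vc(\Xi^\circ\Omega)+v'$, where
$v'=\vc(\Xi'\Omega)-\{\Omega\otimes(D-\bar G)\}e$. Hence
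\[
(e+z)_j=\tilde u_j(\Omega)^\top\xi+u_j(\Omega)^\top v',\qquad
\tilde u_j(\Omega)=(\Omega_0^{-1}\Omega\otimes I)u_j(\Omega).
\]
Also $(e^\circ+z^\circ)_j=\tilde u_j(\Omega_0)^\top\xi$.

Consider complex symmetric $\Omega$ with
$\|\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}-I\|_2<1/2$. Then
$\bar A_{\gamma_0\gamma_0}^{-1/2}\tilde A_{\gamma_0\gamma_0}
\bar A_{\gamma_0\gamma_0}^{-1/2}$ is within $1/2$ of $I$. Since
$\bar A_{jj}\le C$ and $\bar A_{\gamma_0\gamma_0}\succeq cI$, the functions
$u_j$ and $\tilde u_j$ are holomorphic there and uniformly bounded in
$\|\cdot\|$. By Cauchy's estimates, the Taylor coefficients of $\tilde u_j$ at
$\Omega_0$, indexed by multi-indices $\alpha$, satisfy
$\|\tilde u_{j,\alpha}\|\le C^{1+|\alpha|}$. They are real and sparse, so
\eqref{eq:mgf} gives
$\E\max_j|\tilde u_{j,\alpha}^\top\xi|\le C^{1+|\alpha|}\sqrt{\kappa\ell}$.
Summing the series,
\[
\E\sup_{\Omega\in\cO}\max_j|\{\tilde u_j(\Omega)-\tilde u_j(\Omega_0)\}^\top\xi|
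\le C\epsilon_n\sqrt{\kappa\ell}.
\]
If $\tau=0$, then $v'=0$. Otherwise $u_j$ involves only one row outside $R_0$,
so Lemma~\ref{lem:score} and \eqref{eq:gram} give, uniformly,
\[
|u_j^\top v'|=O_p\bigl\{\sqrt\kappa+\sqrt{\kappa s(s+\ell)/N}\bigr\}
=o_p(\sqrt{\kappa\ell}).\qedhere
\]
\end{proof}

The last line is the only place where $s^2=o(N\ell)$ is used. For a support
$\gamma$, write $T=\gamma\setminus\gamma_0$ and $M=\gamma_0\setminus\gamma$.

\begin{lemma}\label{lem:exp}
If $\epsilon_n\to0$ slowly enough, the following hold uniformly over
$|\gamma|\le d$.
\begin{enumerate}
\item[(i)] Whp, $S(\Theta)\succeq\Sigma_0/2$ for all $\Theta$ supported on
$\gamma$, and
$\sup_{\Omega\notin\cO}F(\gamma,\Omega)\le F(\gamma_0)-t_nd(\Lambda+\ell)$ for a
deterministic $t_n\to\infty$.
\item[(ii)] Uniformly over $\Omega\in\cO$,
\[
F(\gamma,\Omega)-F(\gamma_0,\Omega)=\max_v\Bigl(z^\top v-\frac12v^\top Av\Bigr)
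-\frac{|T|-|M|}2\log g+O_p(1)(|T|+|M|),
\]
where $v$ is supported on $\gamma_0\cup T$ and $v_M=-\hat\beta_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Gamma_\gamma=(\Omega^{-1}\otimes I)_{\gamma\gamma}$. For $\Theta$
supported on $\gamma$, let $\theta$ be the vector of its entries in $\gamma$.
Gaussian integration gives
\begin{equation}\label{eq:F}
\begin{aligned}
F(\gamma,\Omega)={}&\frac{n+\nu}2\log\det\Omega
-\frac12\min_\theta\bigl[n\tr\{\Omega S(\Theta)\}
+\sigma_B^{-2}\theta^\top\Gamma_\gamma^{-1}\theta\bigr]\\
&-\frac12\log\det(I+g\Gamma_\gamma A_{\gamma\gamma}).
\end{aligned}
\end{equation}
Take $\gamma=\gamma_0$ and $\Theta=B_0$. Use $\|b_0\|_2^2\le\tr H/c_X$, and bound
the determinant through the trace. Whp, for all $\Omega$ in any fixed compact set
of positive definite matrices,
\begin{equation}\label{eq:LB}
F(\gamma_0)\ge\frac{n+\nu}2\log\det\Omega-\frac n2\tr\{\Omega S(B_0)\}
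-\frac s2\log g-Cs .
\end{equation}
Let $R$ be the set of rows of $\gamma\cup\gamma_0$. Completing the square in
\eqref{eq:quad} gives
\begin{equation}\label{eq:SR}
S(\Theta)\succeq S_R:=S(B_0)-n^{-1}\Xi_R^\top D_{RR}^{-1}\Xi_R .
\end{equation}
By \eqref{eq:crude}, whp $S_R\succeq\{1-o(1)\}\Sigma_0$ for all small $R$. Drop
the ridge term and the last determinant in \eqref{eq:F}, and use \eqref{eq:LB}
at $\Omega_0$. Since $x-1-\log x\ge c\min\{1,(x-1)^2\}$, whp
\[
F(\gamma,\Omega)-F(\gamma_0)\le n\{o(1)-c\min(1,\|\Omega-\Omega_0\|_2^2)\}
\quad\text{for all }\Omega\succ0 .
\]
As $d(\Lambda+\ell)=o(n)$, this proves (i).

For $\Omega\in\cO$, the minimizer without the ridge term satisfies
$\theta^\top A_{\gamma\gamma}\theta=\tr[\Omega\{S(0)-S(\Theta)\}]
\le\tr\{\Omega S(0)\}=O_p(1)$. So the ridge term changes the minimum in
\eqref{eq:F} by $O_p(1)$, uniformly. Substituting
$v=\sqrt n\vc\Theta-\hat\beta$ in \eqref{eq:quad} gives the maximum in (ii).
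Finally,
\[
\log\det(I+g\Gamma_\gamma A_{\gamma\gamma})
=|\gamma|\log g+\log\det\Gamma_\gamma+\log\det A_{\gamma\gamma}+O(d/g).
\]
Adding one coordinate multiplies each of the last two determinants by a Schur
complement. This lies between the smallest sparse eigenvalue and the largest
diagonal entry, and hence in $[c,C]$. Part (ii) follows.
\end{proof}

\begin{lemma}\label{lem:full}
Suppose that (C1) holds, $x$ is Gaussian, $G\succ0$, the panel is disjoint,
$N\to\infty$, $m=O(n)$ and $\limsup m/N<1$. Then $D\succeq cG$ whp, and
$\hat B^\top D^{-1}\hat B=O_p(1)$. The matrix $S_{\min}=S(D^{-1}\hat B)$
satisfies $S(\Theta)\succeq S_{\min}$ for all $\Theta$, and
\[
(1-m/N)S_{\min}=(1-m/n-m/N)(\Sigma_0+H)-H+o_p(1).
\]
\end{lemma}

\begin{proof}
The smallest singular value of an $N\times m$ standard Gaussian matrix exceeds
$\sqrt N-\sqrt m-y$ with probability at least $1-2e^{-y^2/2}$
\citep[Corollary~5.35]{Vershynin2012}. This gives the bound on $D$. Completing
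the square shows that $S(\Theta)\succeq S_{\min}=\Psi/n+L-\hat B^\top D^{-1}\hat B$.

This expression is invariant under invertible linear maps of $x$, so take $G=I$.
Put $\Upsilon=\Sigma_0+H$, so that $L-\Upsilon\tp0$. Given $Y$,
\[
\hat B=B_0\Upsilon^{-1}L+n^{-1/2}(I-B_0\Upsilon^{-1}B_0^\top)^{1/2}\mathsf ZL^{1/2},
\]
where $\mathsf Z$ is an $m\times q$ standard Gaussian matrix. Hence
$\hat B^\top\hat B=H+(m/n)\Upsilon+o_p(1)$. The Wishart matrix $ND$ is
independent of $\hat B$. So for fixed $v$, the variable
$v^\top\hat B^\top D^{-1}\hat Bv$ equals $N\|\hat Bv\|_2^2$ divided by a
$\chi^2_{N-m+1}$ variable. Polarization completes the proof.
\end{proof}

The number $h^2$ is the largest eigenvalue of $(\Sigma_0+H)^{-1}H$. Thus (C5c)
gives $S_{\min}\succeq cI$ whp. Under (C5b) we have $S(\Theta)\succeq\Psi/n$,
and under (C5a) Lemma~\ref{lem:exp}(i) applies. The hypothesis of
Lemma~\ref{lem:red} therefore holds in all three cases.

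\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
\Delta(\gamma)=F(\gamma)-F(\gamma_0)-\lambda(|\gamma|-s)+C_1|\gamma\triangle\gamma_0| .
\]
By \eqref{eq:prior} and Lemma~\ref{lem:red}(a), it suffices to show in each
population that $\sum e^{\Delta(\gamma)}\tp0$, where the sum is over
$\gamma\ne\gamma_0$ with $|\gamma|\le d_k$.

\smallskip\noindent\emph{Step 1: separating the two kinds of error.}
There are at most $e^{Cd\ell}$ supports with $|\gamma|\le d$. By
Lemma~\ref{lem:exp}(i), those with
$F(\gamma)=\sup_{\Omega\notin\cO}F(\gamma,\Omega)$ contribute $o_p(1)$. For the
others, $F(\gamma)-F(\gamma_0)$ is at most the supremum over $\cO$ of the
expression in Lemma~\ref{lem:exp}(ii).

Let $\cV_T$ be the $\bar A$-orthogonal complement of $\mathbb R^{\gamma_0}$ in
$\mathbb R^{\gamma_0\cup T}$. It has dimension $|T|$. Put $\chi_T=\chi_{\cV_T}$,
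and let $v^\perp$ be the projection of $v$ onto $\cV_T$. Then
$z^{\circ\top}v=\xi^\top v^\perp$ and $v^\perp_T=v_T$, so \eqref{eq:sup} gives
\[
z^\top v\le\{\chi_T+o_p(\sqrt{\kappa\ell|T|})\}\|v^\perp\| .
\]
With $\vartheta=1+\epsilon/2$, we also have
\[
\|v\|^2\ge\vartheta^{-1}\|v^\perp\|^2+\{1-o(1)\}\phi\|v_M\|_2^2 .
\]
In general this follows from $\|v^\perp\|\le\|v\|$ and
$1-\vartheta^{-1}\ge\epsilon/3$. In the isotropic case it follows from
$\|v^\perp\|\le\|v_T\|$ and $\|u\|^2=\{1+o(1)\}\phi\|u\|_2^2$ for sparse $u$.

Now use $v^\top Av=\{1+o_p(1)\}\|v\|^2$ and maximize over $\|v^\perp\|$. Recall
that $\kappa\ell\le\Lambda\to\infty$. For every fixed $\eta>0$, whp all these
supports satisfy $\Delta(\gamma)\le\Delta_T^++\sum_{j\in M}\Delta_j^-$, where
\[
\Delta_T^+=\frac{(1+\eta)\vartheta}2\chi_T^2-(1-\eta)\Lambda|T|,\qquad
\Delta_j^-=(1+\eta)\Lambda-\frac{1-\eta}2\phi\hat\beta_j^2 .
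\]
Their total contribution is at most
\[
\Bigl(1+\sum_{1\le|T|\le d}e^{\Delta_T^+}\Bigr)
\exp\Bigl(\sum_{j\in\gamma_0}e^{\Delta_j^-}\Bigr)-1 .
\]
To show that the two sums tend to zero in probability, we may truncate each
summand at one.

\smallskip\noindent\emph{Step 2: false inclusions.}
Take $\eta$ so small that $(1-\eta)(1+\epsilon)\ge(1+\eta)^3\vartheta$. Put
$\bar\chi_T=\chi_T^2/\{2(1+\eta)\kappa\}$ and $y_T=(1+\eta)\ell|T|$. By
\eqref{eq:P}, $\Delta_T^+\le(1+\eta)^2\vartheta\kappa(\bar\chi_T-y_T)$. The
factor in front is at least one, so \eqref{eq:net} gives
\[
\E(1\wedge e^{\Delta_T^+})\le\E(1\wedge e^{\bar\chi_T-y_T})
=\int_0^\infty e^{-y}\Pr(\bar\chi_T>y_T-y)\,dy
\le C_\eta^{|T|}(1+y_T)e^{-y_T}.
\]
There are at most $e^{j\ell}$ sets of size $j$, and $\ell\to\infty$. The sum of
these bounds therefore tends to zero.

\smallskip\noindent\emph{Step 3: false exclusions.}
Put $x_*=\sqrt{2\kappa\log s}+\eta\sqrt{\kappa\ell}$. For small $\eta$,
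\eqref{eq:P} gives $x_*\le\sqrt{2\Lambda}$. By \eqref{eq:S} and \eqref{eq:sup},
for small $\eta$ we have whp
\[
\sqrt{(1-\eta)\phi}\,|\hat\beta_j|\ge\sqrt{2(1+\eta)\Lambda}+x_*-\sqrt\phi\,|e_j^\circ|
\quad\text{for all }j\in\gamma_0 .
\]
Since $x_*/\kappa\le\sqrt{2\Lambda}$, on this event
\[
1\wedge e^{\Delta_j^-}\le\exp\{x_*(\sqrt\phi\,|e_j^\circ|-x_*)/\kappa\}.
\]
Here $\sqrt\phi\,e_j^\circ=u^\top\xi$ with
$\|u\|^2=\phi(\bar A_{\gamma_0\gamma_0}^{-1})_{jj}\le1+o(1)$, and
$x_*^2/\kappa\le C\ell$. By \eqref{eq:mgf}, the sum of the right sides has
expectation at most
\[
2s\exp\{-x_*^2/(2\kappa)+o(\ell)\}\le2\exp\{-\eta^2\ell/2+o(\ell)\}\to0 .
\]
This completes the proof under (C5a). In the other two cases $d/s\to\infty$, and
it remains to treat $|\gamma|>d$.

\smallskip\noindent\emph{Step 4: large supports under (C5b).}
Condition on $X$. Let $f_0$ be the true density of $Y$. Let $f_{\gamma,\Omega}$
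be its prior predictive density given $\gamma$ and $\Sigma=\Omega^{-1}$, and let
$f_\gamma$ be the mixture of these over the prior of $\Sigma$. Up to a factor
that does not depend on $(\gamma,\Omega)$,
\[
e^{F(\gamma,\Omega)}=f_{\gamma,\Omega}(Y)(\det\Omega)^{\nu/2}e^{-\tr(\Omega\Psi)/2}.
\]
The density $f_{\gamma,\Omega}$ is centered Gaussian in dimension $nq$, and its
covariance is an order-preserving linear function of $\Omega^{-1}$. Hence
$F(\gamma,\Omega')\ge F(\gamma,\Omega)-C$ whenever
$(1+1/n)^{-1}\Omega\preceq\Omega'\preceq\Omega$. These $\Omega'$ have mass at
least $cn^{-q^2}$ under the congruence-invariant measure
$(\det\Omega')^{-(q+1)/2}d\Omega'$. Integrate against this measure, and apply
\eqref{eq:LB} at $\Omega_0$. Since $\log n=O(\Lambda)$, we obtain
\begin{equation}\label{eq:lr}
e^{F(\gamma)-F(\gamma_0)}\le e^{Cs\Lambda}f_\gamma(Y)/f_0(Y).
\end{equation}

Put $d'=\lceil d/q\rceil$. Let $\mathcal A$ be the event that, for every $r$ and
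every set $R$ of $d'$ predictors, the projection of $(Y-XB_0)_{\cdot r}$ onto the
span of $X_R$ has squared norm at most $Cd'\ell$. For large $C$, a chi-square
union bound shows that $\mathcal A$ holds whp.

A support with $|\gamma|>d$ contains some such $R\times\{r\}$. Under
$f_{\gamma,\Omega}$, the corresponding projection is a $d'$-dimensional Gaussian
vector with covariance at least $cg\Sigma_{rr}I$. A ball of squared radius
$Cd'\ell$ has volume at most $(C\ell)^{d'/2}$. Under the prior,
$\Psi_{rr}/\Sigma_{rr}\sim\chi^2_{\nu-q+1}$. Therefore
\[
\int_{\mathcal A}f_\gamma\le(C\ell/g)^{d'/2}\,\E\Sigma_{rr}^{-d'/2}
\le(C\ell d'/g)^{d'/2}.
\]
Since $pe^{-\lambda}=O(1)$ and $d\to\infty$,
\[
\sum_{j>d}\binom pje^{(C_1-\lambda)j}\le\sum_{j>d}(Cpe^{-\lambda}/d)^j
\le(Cpe^{-\lambda}/d)^{d'} .
\]
Combining these bounds with \eqref{eq:lr} and \eqref{eq:P} gives
\[
\E\Bigl\{1_{\mathcal A}\sum_{|\gamma|>d}e^{\Delta(\gamma)}\Bigr\}
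\le e^{Cs\Lambda}\bigl(C\sqrt\ell\,pe^{-\Lambda}\bigr)^{d'}
\le e^{Cs\Lambda-cd\Lambda}\to0 .
\]

\smallskip\noindent\emph{Step 5: large supports under (C5c).}
Let $j=|\gamma|>d$, and let $R$ be the set of rows of $\gamma\cup\gamma_0$. For
Gaussian $x$, \eqref{eq:bern} holds for all $u$. Bernstein's inequality then
bounds $|u^\top\vc\Xi|$ by $C\sqrt{\kappa y}\|u\|$ with probability at least
$1-2e^{-y}$, for $y=O(\bar n)$. Note that $j\log(ep/j)\le p\le q\bar n$. A union
bound over $j$, over supports and over nets of size $C^j$ shows that whp
\[
\|\Xi_R^\top D_{RR}^{-1}\Xi_R\|_2\le C\kappa j\log(ep/j)
\quad\text{for all such }\gamma .
\]
We have $D\succeq cI$ whp, and
$\det\Gamma_\gamma\det(\Omega\otimes I)_{\gamma\gamma}\ge1$. So the last
determinant in \eqref{eq:F} is at least $(cg)^j$ for every $\Omega$.

The matrix $S_R$ in \eqref{eq:SR} is a value of $S$, so
$cI\preceq S_{\min}\preceq S_R\preceq S(B_0)$. The upper bound on
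$F(\gamma,\Omega)$ from \eqref{eq:F} and \eqref{eq:SR} is largest at
$\Omega=(1+\nu/n)S_R^{-1}$. Applying \eqref{eq:LB} at this $\Omega$ gives
\[
\Delta(\gamma)\le C\kappa j\log(ep/d)-(j-s)\Lambda .
\]
By the choice of $d$, \eqref{eq:d} and \eqref{eq:P}, we have
$p/d\le C\ell\max(\ell,\Lambda\bar n/n)\le C(\Lambda/\kappa)^2$. Thus
$\kappa\log(ep/d)=o(\Lambda)$. Since $\binom pj\le(ep/d)^j$, the total
contribution is at most $\sum_{j>d}e^{-j\Lambda/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemmas~\ref{lem:red}(a) and~\ref{lem:exp}(i), the matrix $\Omega$ of
Lemma~\ref{lem:red}(a) lies in $\cO$ whp. By Pinsker's inequality, the law of
$(Z,B)$ under $Q^*$ is within $o_p(1)$ in total variation of
$\delta_{Z_0}\otimes P_{\gamma_0,\Omega}$. Under the latter law, the active
coefficients are Gaussian with precision
$nA_{\gamma_0\gamma_0}+\sigma_B^{-2}\Gamma_{\gamma_0}^{-1}\succeq cnI$. Their
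mean differs from $b_0+e/\sqrt n$ by $O_p(1/n)$ in Euclidean norm. By
Lemma~\ref{lem:fit}, their mean squared distance from $b_0$ is
$O_p(\kappa s/n)$. Markov's inequality gives the $\ell_2$ statement. The
Cauchy--Schwarz inequality on $\gamma_0$ gives the $\ell_1$ statement.
\end{proof}

\section{Proofs of Theorems~\ref{thm:fail}--\ref{thm:lb}}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Lemma~\ref{lem:exp} uses neither \eqref{eq:P}, \eqref{eq:S} nor
$s^2=o(N\ell)$. By its part (i),
$F(\gamma_0)=\sup_{\cO}F(\gamma_0,\cdot)$ whp. Part (ii) and \eqref{eq:prior}
then show that, for each $T$ with $s+|T|\le d\wedge d_k$,
\begin{equation}\label{eq:W}
W\ge\inf_{\Omega\in\cO}\tfrac12z_T^\top A_{TT}^{-1}z_T-|T|\{\Lambda+O_p(1)\}.
\end{equation}
By Lemma~\ref{lem:red}(b), it suffices to prove $W/\ell\tp\infty$.

(i) Let $r$ attain the maximum in $\underline\kappa$. If $\tau>0$, then for
$i\notin R_0$,
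\[
z^\circ_{ir}=\sum_tx_{ti}f_t,\qquad
f_t=\bigl(n^{-1/2}1\{t\in I\}\varepsilon_t+\sqrt n\,c_tB_0^\top x_t\bigr)^\top(\Omega_0)_{\cdot r}.
\]
The $f_t$ are independent centered Gaussian variables. Their variances are
$O(\kappa/\bar n)$ and sum to $\underline\kappa(\Omega_0)_{rr}$. Hence
$\|f\|_2^2=\{1+o_p(1)\}\underline\kappa(\Omega_0)_{rr}$. If $\tau=0$, the term
$\bar Ae^\circ$ changes $f$ by a vector of norm
$O(\|e^\circ\|/\sqrt n)=o_p(1)$, and the same conclusion holds.

In both cases $f$ depends only on the errors and the predictors in $R_0$. Given
these, the $z^\circ_{ir}$ for $i\notin R_0$ are at least $m/2$ independent
$\mathcal N(0,\|f\|_2^2)$ variables. For any fixed $j$, whp at least $j$ of them
have squares above $2(1-\epsilon/2)\underline\kappa(\Omega_0)_{rr}\ell$. Let $T$
consist of $j$ such coordinates. Then $A_{TT}=(\Omega_0)_{rr}I+o_p(1)$. By
\eqref{eq:sup} and \eqref{eq:W}, $W\ge j\epsilon\underline\kappa\ell/3$ whp.
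Since $j$ is arbitrary, $W/\ell\tp\infty$.

(ii) Here $\kappa\asymp n/N$. Let $R$ be the active set of response~2, and put
$\omega=\Omega_{12}/\Omega_{22}$. This is bounded away from zero on $\cO$. Index
$e$ and $z$ by predictor and response. The equations $z_{11}=0$ and $z_{R2}=0$
give
\[
z_{12}=\frac{\det\Omega}{\Omega_{11}}(\Xi_{12}-D_{1R}e_{R2}),\qquad
D_{RR}e_{R2}=\Xi_{R2}+\omega(\Xi_{R1}-D_{R1}e_{11}).
\]
Since $\Xi_{R1}=\sqrt n(\hat B_{R1}-D_{R1})$,
\[
\frac{\Omega_{11}z_{12}}{\det\Omega}=\Xi_{12}
-D_{1R}D_{RR}^{-1}(\Xi_{R2}+\omega\sqrt n\hat B_{R1})
+\omega(\sqrt n+e_{11})D_{1R}D_{RR}^{-1}D_{R1}.
\]
The first term is $O_p(\sqrt\kappa)$. Condition on everything except the panel
values of predictor~1. Then $\Xi_{R2}$ and $\sqrt n\hat B_{R1}$ are fixed, with
norms $O_p(\sqrt{\kappa s})$, while $D_{R1}\sim\mathcal N(0,D_{RR}/N)$. So the
second term is $O_p(\sqrt{\kappa s/N})$, and
$ND_{1R}D_{RR}^{-1}D_{R1}\sim\chi^2_{s-1}$. The first claim of
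Lemma~\ref{lem:fit} gives $e_{11}=o_p(\sqrt n)$. Hence whp, uniformly over
$\cO$,
\[
z_{12}^2\ge cns^2/N^2\ge c\kappa s^2/N\gg\kappa\ell .
\]
Here, as in (i), the family must have room for a false inclusion: we read
$d_k\ge s_k$ in situation (ii) as the strict inequality $d_k>s_k$. Then
\eqref{eq:W} with $T=\{(1,2)\}$ gives $W/\ell\tp\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
In case (i), Lemma~\ref{lem:full} shows that $D$ and its Schur complement
$S_{\min}-\Psi/n$ are positive definite whp.

In case (ii), fix $\eta>0$ such that eventually $h^2\ge2\eta$ and
$h^2+m/n+m/N\ge1+\eta$. Put
\[
m'=\lfloor(1+\eta-h^2)/(1/n+1/N)\rfloor .
\]
Then $s\le m'\le m$, $m'\le n$ and $m'\le(1-\eta)N$. Apply Lemma~\ref{lem:full}
to $m'$ predictors that include $R_0$. This gives a matrix $\Theta$ with
$\|\Theta\|_2=O_p(1)$ and a unit vector $v$ such that $v^\top S(\Theta)v\le-c$
whp. Since
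$S(\Theta)-\Psi/n=(-\Theta^\top,I)\mathcal M(-\Theta^\top,I)^\top$, the matrix
$\mathcal M$ has a negative eigenvalue.

Let $Q_Z$ be the point mass on the support of $\Theta$, and let $Q_B$ be a
sufficiently narrow Gaussian law centered at $\Theta$. As
$\sigma_B^{-2}=O(1)$, the matrix $\mathsf T$ in the proof of
Lemma~\ref{lem:red} has $v^\top\mathsf Tv<0$ whp. Take $Q_\Sigma$
inverse-Wishart with $n+m+\nu$ degrees of freedom and
$\E\Sigma^{-1}=\Omega=I+yvv^\top$. Up to a constant, the ELBO is the expression
in braces in \eqref{eq:prof}. It tends to infinity as $y\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By scaling, take $\sigma=1$. Note that $s\theta^2\to0$. Put
$\alpha=-\theta\sqrt\rho\,n/(N\kappa)$, so that $|\alpha|\le\theta/\sqrt\rho$.
For $R\subset\{2,\dots,m\}$ with $|R|=s-1$, and $u\sim\mathcal N(0,I_m)$, define
the coordinates of one individual by
\[
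x_i=u_i+\alpha u_11\{i\in R\},\qquad
y_1=\sqrt\rho\,u_1+\theta\sum_{i\in R}u_i+\varepsilon_1,\qquad
y_r=\varepsilon_r\quad(r\ge2).
\]
The nonzero coefficients are $\theta$ on $R$ and $\sqrt\rho+o(1)$ on
predictor~1. Also $\|G-I\|_2=O(\sqrt s\,\theta)\to0$, and the signal-to-noise
ratio is $\rho+(s-1)\theta^2$.

Let $R$ be uniform. Reveal $Y$, the study column $X_1$ and the panel column
$\tilde X_1$. Their joint law does not depend on $R$. Put
$\bar\sigma^2=1+(s-1)\theta^2$ and
\[
f=\alpha X_1+\theta(Y_{\cdot1}-\sqrt\rho X_1)/\bar\sigma^2 .
\]
Given the revealed data, the rows of the remaining study design are independent
Gaussian vectors, with means $f_t1_R$ and covariance
$I-\theta^21_R1_R^\top/\bar\sigma^2$. The summary $\hat B$ shows only $q$
orthonormal combinations of these rows. Replacing their covariance by $I$
therefore changes the law of the data by $O(s\theta^2)=o(1)$ in total variation.
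The remaining panel columns are independent
$\mathcal N(\alpha\tilde X_11\{i\in R\},I_N)$.

After this replacement, the predictors $i\ge2$ provide independent standard
Gaussian vectors, shifted by one known vector when $i\in R$. The squared length
of the shift is $\mu^2=\alpha^2\|\tilde X_1\|_2^2+\|\mathsf P_Yf\|_2^2$, where
$\mathsf P_Y$ projects onto the column space of $Y$. Now
\[
f=\frac{\alpha\sqrt\rho+\theta}{\rho+\bar\sigma^2}\,Y_{\cdot1}+f',
\]
where $f'$ is independent of $Y$ and has independent centered entries of
variance $O(\theta^2)$. Thus $\|\mathsf P_Yf'\|_2=o_p(1)$, and
\[
\mu^2=\{1+o_p(1)\}\Bigl\{N\alpha^2+\frac{n(\alpha\sqrt\rho+\theta)^2}{1+\rho}\Bigr\}
=\{1+o_p(1)\}\frac{n\theta^2}\kappa .
\]
The Bayes rule selects the $s-1$ largest projections onto the shift direction.
The smallest projection in $R$ is $\mu-\sqrt{2\log s}+o_p(\sqrt{\log m})$. The
largest outside $R$ is $\{1+o_p(1)\}\sqrt{2\log m}$. By the choice of $\theta$,
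the Bayes rule fails whp, and hence so does every estimator.
\end{proof}

\end{document}
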